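\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hol}{\operatorname{hol}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title[The reachable space for almost every network]{The reachable space of the heat equation for almost every network as a Reproducing Kernel Hilbert Space on squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation on a finite network of rods with Dirichlet controls at $r$ of its ends. For almost every choice of the lengths, we show that the reachable space is isometric to a RKHS of even analytic functions on $r$ disjoint squares, which contains all the even functions analytic on the closed squares. The isometry commutes with the second derivative. The half-diagonals of the squares are real analogues of the Kronecker indices, and they add up to the total length when the system is approximately controllable. For the same lengths, we give a necessary condition and an almost matching sufficient condition for reachability in terms of waves, and we show that the largest index is the critical exponent for reachable eigenfunction series.
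\end{abstract}
\maketitle

\section{Introduction}
Let $G$ be a connected network of finitely many rods (a compact metric graph) of total length $|G|$, and let $\Gamma$ be a set of $r\geq1$ vertices of degree one. We study the control system
\begin{eqnarray}\label{system}
\partial_t w-\partial_{xx}w=0 && \text{on each edge},\ 0<t<T,\notag\\
w(\cdot,t)|_\Gamma=u(t), && 0<t<T,\\
w(\cdot,0)=0 && \text{on } G.\notag
\end{eqnarray}
Some of the remaining vertices of degree one may be kept at temperature zero. At all other vertices $w$ is continuous and its outgoing derivatives add up to zero. We want to describe the reachable space
$$\mathcal R_T:=\{w(\cdot,T): w \text{ solves (\ref{system}) with } u\in L^2(0,T;\mathbb C^r)\}.$$
It is the same for all $T>0$ (see Section \ref{prelim}), and we call it $\mathcal R$.

For the rod $(-L,L)$ controlled at both ends, the results of \cite{darde,martin} give
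\begin{equation}\label{rod}
\hol(\overline{Q_L})\subset\mathcal R\subset \hol(Q_L),\qquad Q_L:=\{z\in\mathbb C:|\Re z|+|\Im z|<L\},
\end{equation}
where $\hol(\overline{Q_L})$ consists of the functions analytic near the closed square. L\'opez-Garc\'{\i}a \cite{lopez} computed a reproducing kernel for this space by the method of images. He also split it into two Reproducing Kernel Hilbert Spaces (RKHS) on the square, each driven by one scalar control. After the work in \cite{hart,orsoni}, Hartmann and Orsoni \cite{HO} proved that
$$\mathcal R=A^2(Q_L),$$
the Bergman space of the square. Inclusions like (\ref{rod}) also hold for balls \cite{SW,ET}.

For networks there are results on null controllability \cite{DZ,ADJL}. When the wave equation is exactly controllable, the method of \cite{EZ} also produces reachable eigenfunction series. We know of no analogue of (\ref{rod}) for a general network with several controls. One first has to find what replaces the square.

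If the lengths are commensurable, this is a question about polynomial matrices in one variable, where the Kronecker indices and minimal bases of \cite{brunovsky,forney} are available; see \cite{WM} for an algebraic approach to such networks. For incommensurable lengths the matrices are almost periodic, and such matrices need not have an almost periodic factorization \cite{BKS}.

We show that, for almost all lengths, a factorization does exist if one allows errors of zero exponential type (Theorem \ref{basis}). Our main result (Theorem \ref{main}) follows from it: (\ref{rod}) holds for the network, with one square for each control. The squares have different sizes in general. The difficulty lies in the case $r\geq2$, where the length of the network has to be shared among the controls.

\section{Statement of the results}
Let $A=-d^2/dx^2$ on $G$, with the above vertex conditions and with zero values on $\Gamma$. An eigenfunction is \emph{hidden} if its derivative vanishes on $\Gamma$. Reachable states are orthogonal to the hidden eigenfunctions, and (\ref{system}) is approximately controllable exactly when there are none. Let $(\varphi_n)$ be an orthonormal basis of their orthogonal complement, made of real eigenfunctions:
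$$A\varphi_n=\omega_n^2\varphi_n,\qquad 0<\omega_1\leq\omega_2\leq\cdots.$$
Let $v_n\in\mathbb R^r$ be the vector of inward derivatives of $\varphi_n$ on $\Gamma$. The $v_n$ that belong to one eigenvalue are linearly independent. A \emph{state} is a series $f=\sum f_n\varphi_n$ with $\sum|f_n|^2\omega_n^{-2}<\infty$. It is an element of $H^{-1}(G)$, the dual of the form domain of $A$.

For $k\in\mathbb C$, a \emph{solution} will mean a function $Y$ on $G$ that satisfies $Y''=k^2Y$ on the edges and the vertex conditions outside $\Gamma$. Nothing is required on $\Gamma$.

Let $\Lambda\subset\mathbb R$ be the $\mathbb Q$-span of the lengths $\ell_e$. Let $\mathbb A$ be the ring of finite sums $\sum c_se^{sk}$ with $c_s\in\mathbb Q$ and exponents $s\in\Lambda$. We take each edge with both orientations, and $x$ denotes the distance from its initial vertex. A family of solutions $Y(k,\cdot)$ is \emph{elementary} if on each oriented edge $e$
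$$Y(k,x)=a_e(k)\cosh kx+b_e(k)\sinh kx,\qquad a_e,b_e\in\mathbb A.$$
We identify it with the vector $y=(a_e,b_e)_e\in\mathbb A^m$, where $m$ is four times the number of edges. Its \emph{type} is the largest modulus of an exponent occurring in $y$. The \emph{indices} $L_1\leq\dots\leq L_r$ of $(G,\Gamma)$ are
\begin{equation}\label{indices}
L_j:=\inf\{t:\text{there are $j$ elementary families of type $\leq t$, independent over }\mathbb A\}.
\end{equation}

A nonzero vector with entries in $\mathbb A$ is \emph{primitive} if the only common divisors of its entries are the units $ce^{sk}$. We call the lengths \emph{Diophantine} if for each primitive vector $p$ there is $C>0$ such that
\begin{equation}\label{dio}
|p(k)|\geq C^{-1}\left(|k|+|k|^{-1}\right)^{-C}e^{-C|\Re k|},\qquad k\neq0.
\end{equation}

\begin{proposition}\label{generic}
Lebesgue almost every vector of lengths is Diophantine. The same holds within each linear subspace of length vectors defined over $\mathbb Q$.
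\end{proposition}

Given families of solutions $E_1,\dots,E_r$, we write $D(k)$ for the $r\times r$ matrix with columns $E_j(k,\cdot)|_\Gamma$.

\begin{theorem}\label{basis}
Assume that the lengths are Diophantine. There are solutions $E_1(k,\cdot),\dots,E_r(k,\cdot)$, even and entire in $k$ and linearly independent for every $k\in\mathbb C$, and there is $\sigma>0$, such that for every $\varepsilon>0$
\begin{align}
|E_j(k,x)|&\leq C_\varepsilon e^{L_j|\Re k|+\varepsilon|k|}, && k\in\mathbb C,\ x\in G,\label{upper}\\
|(D(k)^{-1})_{ij}|&\leq C_\varepsilon e^{-L_i\Re k+\varepsilon|k|}, && \Re k\geq\sigma.\label{lower}
\end{align}
Moreover, $L_1+\dots+L_r=\pi\lim_n n/\omega_n\leq|G|$, with equality if (\ref{system}) is approximately controllable.
\end{theorem}

Let $\phi$ be an even entire function with $|\phi(k)|\leq C_\varepsilon e^{a|\Re k|+\varepsilon|k|}$ for all $\varepsilon>0$. By P\'olya's theorem \cite{levin}, its Borel transform $\beta$ is analytic outside $[-a,a]$. For $g$ analytic near $[-a,a]$ we put
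$$\phi[g]:=\frac1{2\pi i}\oint\beta(z)g(z)\,dz,\qquad\text{so that}\qquad\phi[\cosh(k\,\cdot)]=\phi(k).$$
Write $\hol_e$ for the even functions in $\hol$, and define
$$(\mathcal Sg)(x):=\sum_{j=1}^rE_j(\cdot,x)[g_j],\qquad x\in G\setminus\Gamma,\quad g\in\bigoplus_{j=1}^r\hol_e(Q_{L_j}).$$
This makes sense because, away from $\Gamma$, (\ref{upper}) holds with smaller numbers than the $L_j$; see (\ref{decay}). Clearly $(\mathcal Sg)''=\mathcal S(g'')$.

We give $\mathcal R$ the minimal energy norm: $\|f\|$ is the least $L^2$ norm of a control on $(-\infty,0)$ that produces $f$ at time $0$.

\begin{theorem}\label{main}
Assume that the lengths are Diophantine. Then $\mathcal S$ is injective and maps isometrically onto $\mathcal R$ a Hilbert space $\mathcal H$ such that
\begin{equation}\label{sandwich}
\bigoplus_{j=1}^r\hol_e(\overline{Q_{L_j}})\subset\mathcal H\subset\bigoplus_{j=1}^r\hol_e(Q_{L_j}).
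\end{equation}
The space $\mathcal H$ is the RKHS on the disjoint union of the $r$ squares with kernel
$$\mathcal K_{ij}(z,\zeta)=\frac1{2\pi}\int_{\mathbb R}\cosh(kz)\,\overline{\cosh(k\zeta)}\,\big[(D(k)^*D(k))^{-1}\big]_{ij}\,d\tau,\qquad k=\sqrt{i\tau},$$
where $z\in Q_{L_i}$ and $\zeta\in Q_{L_j}$.
\end{theorem}

For the rod $(-L,L)$ one can take $E_1=\cosh kx$ and $E_2=k^{-1}\sinh kx$. Then $\mathcal Sg=g_1+\int_0^xg_2$, the two summands are those of \cite{lopez}, and (\ref{sandwich}) is (\ref{rod}). In general the sizes of the squares are uniquely determined; see Remark \ref{unique}.

The next criterion refers neither to a basis nor to the indices. A sequence $\mu=(\mu_n)$ of polynomial growth is \emph{$L$-silent} if
$$\sum_n\mu_nv_n\cos\omega_ns=0\quad\text{for }|s|<L,$$
in the sense of distributions. This says that the wave $\sum\mu_n\cos(\omega_ns)\varphi_n$ has no flux on $\Gamma$ for $|s|<L$. Testing a state $f$ against this wave gives the distribution
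$$f_\mu(s):=\sum_nf_n\mu_n\cos\omega_ns.$$
Let $\mathcal W(G)$ be the space of states $f$ such that $f_\mu|_{(-L,L)}$ extends analytically to $Q_L$ for every $L>0$ and every $L$-silent $\mu$. Let $G^h$ be the network obtained by prolonging $G$ by a length $h$ at each point of $\Gamma$, with the controls at the new ends.

\begin{theorem}\label{waves}
For every network, $\mathcal R\subset\mathcal W(G)$. If the lengths of $G$ are Diophantine, then
$$\mathcal W(G^h)|_G\subset\mathcal R\subset\mathcal W(G)\qquad\text{for every }h>0.$$
\end{theorem}

We also find the critical exponent in the sufficient condition introduced by Fattorini and Russell \cite{fatto}.

\begin{corollary}\label{series}
Assume that the lengths are Diophantine. If $a>L_r$, every series $\sum f_n\varphi_n$ with $f_n=O(e^{-a\omega_n})$ is reachable. This is false if $0<a<L_r$. Moreover, $L_r$ is the supremum of the $L$ for which a nonzero $L$-silent sequence exists.
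\end{corollary}

\begin{remark}\rm
1) Independent elementary families of types $t_1\leq\dots\leq t_r$ satisfy $t_j\geq L_j$. For an approximately controllable network with Diophantine lengths, they therefore give the indices with an error of at most $\sum t_j-|G|$.

For instance, take a star with $r\geq2$ edges of Diophantine lengths $\ell_1\leq\dots\leq\ell_r$, all controlled, and measure $x$ from the center. For $1<j<r$, put $\sinh kx$ on edge $j$, $-\sinh kx$ on edge $1$, and zero elsewhere. Next put $\cosh kx-(r-1)\sinh kx$ on edge $1$ and $e^{kx}$ on the others, and multiply by $e^{k(\ell_1-\ell_r)/2}$. Changing $k$ to $-k$ in this family gives one more. The types add up to $|G|$, so the indices are $\ell_2,\dots,\ell_{r-1}$ and two copies of $(\ell_1+\ell_r)/2$. Thus $L_r$ can exceed the largest distance to $\Gamma$.

2) Corollary \ref{series} needs some arithmetic assumption. Take a star with one controlled edge of length $1/2$, and two edges of lengths $1$ and $\alpha\notin\mathbb Q$ whose ends are kept at zero. Suppose that $|q\alpha-p|<e^{-q^2}$ for infinitely many pairs of integers with $q$ odd. Between $q\pi$ and $p\pi/\alpha$ there is a root $\omega_n$ of $\cot(\omega/2)+\cot\omega+\cot\alpha\omega$, and $|v_n|\leq Cqe^{-q^2}$. Reachable states satisfy $f_n=O(|v_n|)$, so no exponent $a$ works.
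\end{remark}

Section \ref{prelim} contains the representation formulas, the computation of $\sum L_j$, and the construction of almost optimal bases. In Section \ref{proofs} we pass to the limit and prove the results.

\section{Preliminaries}\label{prelim}
For a solution $Y$, let $\mathbf Y=(Y_e(0),Y_e'(0))_e\in\mathbb C^m$ be its Cauchy data. For $c\in\mathbb C^r$, let $P(k,\cdot)c$ be the solution equal to $c$ on $\Gamma$. Green's formula gives
\begin{equation}\label{poisson}
P(k,\cdot)c=\sum_n\frac{v_n\cdot c}{k^2+\omega_n^2}\,\varphi_n.
\end{equation}
We recall that $\omega_n\geq n/C$ by Weyl's law, and that the Cauchy data $\boldsymbol\varphi_n$ are $O(\omega_n)$.

Let $\ell_0$ be the smallest length and let $\Re k\geq1$. On the oriented edge $e$, with reverse $\bar e$, write $Pc=o_ee^{-kx}+o_{\bar e}e^{-k(\ell_e-x)}$. The conditions at the vertices become
\begin{equation}\label{scatter}
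o=S\,(e^{-k\ell_e}o_{\bar e})_e+c,
\end{equation}
where $S$ is an orthogonal matrix with rational entries and $c$ is placed on the edges leaving $\Gamma$. Hence $o=c+O(e^{-\ell_0\Re k}|c|)$. With $d(x):=\min\{\dist(x,\Gamma),\ell_0/4\}$ we get
\begin{equation}\label{decay}
|\mathbf P(k)|\leq C|k|,\qquad|P(k,x)|\leq Ce^{-d(x)\Re k},\qquad\Re k\geq1.
\end{equation}
If $\Gamma_h$ is the set of the $r$ points at distance $h<\ell_0/4$ from $\Gamma$, we also get
\begin{equation}\label{shift}
P(k,\cdot)|_{\Gamma_h}=e^{-hk}\big(I+O(e^{-\ell_0\Re k/2})\big).
\end{equation}

From now on the final time is $0$, and in integrals with respect to $\tau$ we always put $k=\sqrt{i\tau}$, $\Re k\geq0$. For $u\in L^2(\mathbb R;\mathbb C^r)$ let $\hat u(\lambda)=\int e^{-\lambda t}u(t)\,dt$. The state $\Phi u$ produced by $u$ at time $0$ is given by
\begin{equation}\label{Phi}
(\Phi u)_n=\int_{-\infty}^0e^{\omega_n^2t}\,v_n\cdot u(t)\,dt,\qquad(\Phi u)(x)=\frac1{2\pi}\int_{\mathbb R}P(k,x)\hat u(i\tau)\,d\tau.
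\end{equation}
The second formula holds for $x\notin\Gamma$. It follows from the first by (\ref{poisson}), (\ref{decay}) and Plancherel's theorem.

A theorem of Schwartz \cite{schwartz} (see also \cite{fatto}) says that, if $\lambda_n>0$ and $\sum1/\lambda_n<\infty$, the norms of $L^2(0,T)$ and $L^2(0,\infty)$ are equivalent on the span of the $e^{-\lambda_nt}$. By duality, $\mathcal R_T$ is the range of $\Phi$ for every $T>0$.

\begin{lemma}\label{synthesis}
Let $E_1,\dots,E_r$ be solutions, even and entire in $k$, with $|E_j(k,x)|\leq C_\varepsilon e^{t_j|\Re k|+\varepsilon|k|}$ for all $\varepsilon>0$, where $t_j>0$. Let $g_j\in\hol_e(\overline{Q_{t_j}})$. There are $y:\mathbb R\to\mathbb C^r$ and $u\in L^2(\mathbb R;\mathbb C^r)$ such that
$$g_j(z)=\frac1{2\pi}\int_{\mathbb R}\cosh(kz)\,y_j(\tau)\,d\tau,\qquad\hat u(i\tau)=D(k)y(\tau),\qquad\sum_jE_j(\cdot,x)[g_j]=(\Phi u)(x).$$
\end{lemma}
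\begin{proof}
Choose $t_j'>t_j$ with $g_j\in\hol(\overline{Q_{t_j'}})$. By (\ref{rod}), $g_j$ is reachable for the rod $(-t_j',t_j')$. As $g_j$ is even, we may use the same control $\chi_j$ at both ends. Formula (\ref{Phi}) for this rod gives the first identity, with $y_j=\hat\chi_j(i\tau)/\cosh(t_j'k)$. It holds on all of $Q_{t_j'}$, with locally uniform convergence, because
\begin{equation}\label{cosh}
|\cosh(kz)|\leq e^{(|\Re z|+|\Im z|)\Re k},\qquad k=\sqrt{i\tau}.
\end{equation}
Since $t_j'>t_j$, we have $Dy\in L^2$, which defines $u$. Now apply $E_j(\cdot,x)[\,\cdot\,]$ under the integral sign, and use $(E_1,\dots,E_r)=PD$ and (\ref{Phi}).
\end{proof}

We need some standard facts on exponential polynomials \cite{levin}. Let $\rho\neq0$ have real exponents, the extreme ones being $s_-\leq s_+$. Then $|\rho(k)|\asymp e^{s_\pm\Re k}$ when $\pm\Re k$ is large. The number of zeros with $0<\Im k<R$ is $(s_+-s_-)R/2\pi+O(1)$. Finally, since no limit of vertical translates of $\rho$ vanishes identically, a compactness argument gives
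\begin{equation}\label{zeros}
|\rho(k)|\geq C^{-1}\min\{1,\dist(k,\rho^{-1}(0))\}^{C}e^{-C|\Re k|}.
\end{equation}

Every finite subset of $\mathbb A$ lies in a ring of Laurent polynomials in $e^{\theta_1k},\dots,e^{\theta_dk}$, where $\theta$ is a $\mathbb Q$-basis of $\Lambda$. Laurent polynomials are coprime exactly when their common zeros in $(\mathbb C^*)^d$ have codimension at least two. This does not change when the ring is enlarged within $\mathbb A$. Hence greatest common divisors exist in $\mathbb A$. Let $\mathbb K$ be the fraction field. If $p$ is primitive, $c\in\mathbb K$, and $cp$ has entries in $\mathbb A$, then $c\in\mathbb A$.

The \emph{width} $\operatorname{wd}(p)$ of a vector over $\mathbb A$ is the difference between its largest and smallest exponents. When a vector is multiplied by a scalar, the largest exponents add, and so do the smallest.

Let $V\subset\mathbb K^m$ be the span of the elementary families; these families are exactly the elements of $V\cap\mathbb A^m$. By (\ref{scatter}), $V$ has dimension $r$. Let $p_V$ be a primitive generator of $\bigwedge^rV$. Since $a_{\bar e}+b_{\bar e}=e^{-k\ell_e}(a_e-b_e)$, every nonzero elementary family has width at least $\ell_0$. Thus $L_1\geq\ell_0/2$.

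The next lemma holds for all lengths. It is an analogue of the degree formula for minimal bases \cite{forney} and of the absolute Siegel lemma \cite{RT}.

\begin{lemma}\label{sum}
$L_1+\dots+L_r=\frac12\operatorname{wd}(p_V)$.
\end{lemma}
\begin{proof}
The exterior product of $r$ independent elementary families is a nonzero multiple of $p_V$ by an element of $\mathbb A$. This gives the inequality $\geq$.

For the converse, choose subspaces $V=V_r\subset V_{r+1}\subset\dots\subset V_m=\mathbb K^m$ with $\dim V_i=i$. Let $p_i$ be a primitive generator of $\bigwedge^iV_i$, so that $\operatorname{wd}(p_m)=0$. For $y\in V_{i+1}\cap\mathbb A^m$ we have
$$p_i\wedge y=c_i(y)\,p_{i+1},\qquad c_i(y)\in\mathbb A.$$
The map $c_i$ is linear and its kernel is $V_i\cap\mathbb A^m$. Fix a large $t$. If $y$ has type $\leq t$, the exponents of $c_i(y)$ lie in a fixed interval $J_i$ of length $2t+\operatorname{wd}(p_i)-\operatorname{wd}(p_{i+1})$.

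Choose a basis $\theta_1,\dots,\theta_d$ of $\Lambda$ whose $\mathbb Z$-span contains the exponents of all the $p_i$. We may take $\theta_1>0$ as small as we like. Put
$$B_N=\Big\{\sum n_l\theta_l:\ n_l\in\mathbb Z,\ |n_l|\leq N\text{ for }l\geq2\Big\}.$$
An interval $J$ contains $(2N+1)^{d-1}(|J|/\theta_1+\vartheta)$ points of $B_N$, with $|\vartheta|\leq1$. If $y$ has exponents in $B_N$, comparing degrees in each variable shows that $c_i(y)$ has exponents in $B_{N+N_0}$, with $N_0$ independent of $N$. Let $M_N$ be the $\mathbb Q$-space of the $y\in V\cap\mathbb A^m$ with exponents in $B_N\cap[-t,t]$. Imposing $c_{m-1}=0,\dots,c_r=0$ in turn, we obtain
$$\dim M_N\geq m\,\#(B_N\cap[-t,t])-\sum_{i=r}^{m-1}\#(B_{N+N_0}\cap J_i).$$

For an upper bound, allow the exponents in $B_N\cap[-t,t]$ one at a time, in order of increasing modulus. When $s$ is added, the dimension grows by the rank of the map that sends $y$ to its coefficient of $e^{sk}$. Suppose that these coefficients are independent for $y_1,\dots,y_j$. As $s$ is an extreme point of the exponents allowed so far, the coefficient of $e^{jsk}$ in $y_1\wedge\dots\wedge y_j$ is nonzero. Hence $L_j\leq|s|$. It follows that
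$$\dim M_N\leq\sum_{j=1}^r\#\{s\in B_N:L_j\leq|s|\leq t\}.$$
Multiply both bounds by $\theta_1(2N+1)^{1-d}$, let $N\to\infty$, and then let $\theta_1\to0$. We get $2rt-\operatorname{wd}(p_V)\leq2\sum_j(t-L_j)$.
\end{proof}

Elementary families of almost minimal types may be linearly dependent at infinitely many values of $k$. We now remove these values without increasing the types.

Let $\mathcal E_t$ be the space of even entire functions bounded by $C(1+|k|)^Ce^{t|\Re k|}$ for some $C$, and let $\mathcal E=\bigcup_t\mathcal E_t$. By H\"ormander's theorem \cite{hormander}, after taking even parts, the entries of a vector $\Omega$ over $\mathcal E$ generate the unit ideal of $\mathcal E$ whenever
\begin{equation}\label{corona}
|\Omega(k)|\geq C^{-1}(1+|k|)^{-C}e^{-C|\Re k|},\qquad k\in\mathbb C.
\end{equation}
By Cramer's rule, a matrix over $\mathcal E$ therefore has a left inverse over $\mathcal E$ if the exterior product of its columns satisfies (\ref{corona}).

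\begin{lemma}\label{eta}
Assume that the lengths are Diophantine. There is a vector $\Omega$ over $\mathcal E$, satisfying (\ref{corona}), with the following property. For every $\eta>0$ there are families of solutions $E_1,\dots,E_r$ with
\begin{equation}\label{etabasis}
\mathbf E_j\in(\mathcal E_{L_j+\eta})^m,\qquad\mathbf E_1\wedge\dots\wedge\mathbf E_r=\Omega.
\end{equation}
The entry $\det D$ of $\Omega$ is an integer power of $k$ times an exponential polynomial with extreme exponents $\pm\sum L_j$.
\end{lemma}
\begin{proof}
If $Y(k,\cdot)$ is elementary, so is $Y(-k,\cdot)$, and it has the same type. Hence we can choose independent elementary families $y_1,\dots,y_r$, each even or odd in $k$, with $y_j$ of type $\leq L_j+\eta$. Multiplying the odd ones by $k$, we get even families $Y_j$ with $\mathbf Y_j\in(\mathcal E_{L_j+\eta})^m$.

Write $y_1\wedge\dots\wedge y_j=\gamma_jp_j$, where $p_j$ is primitive and the extreme exponents of $\gamma_j\in\mathbb A$ are opposite. Put $\gamma_0=1$. Then $\gamma_{j-1}$ divides $\gamma_j$. Each entry of the product is even or odd, so $\gamma_j(-k)=\pm\gamma_j(k)$. The entries of $\mathbf Y_1\wedge\dots\wedge\mathbf Y_j$ differ from those of $\gamma_jp_j$ by powers of $k$. Thus
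$$\mathbf Y_1\wedge\dots\wedge\mathbf Y_j=k^{m_j}\gamma_j\Omega_j,$$
where the integer $m_j$ is chosen so that $\Omega_j$ is entire and $\Omega_j(0)\neq0$. The vector $\Omega_j$ has a parity, so it is even. By (\ref{dio}) it satisfies (\ref{corona}). With $\Omega_0=1$ and $m_0=0$ we have
$$\Omega_{j-1}\wedge\mathbf Y_j=\delta_j\Omega_j,\qquad\delta_j=k^{m_j-m_{j-1}}\gamma_j/\gamma_{j-1}.$$
The largest exponent of $\gamma_j/\gamma_{j-1}$ is nonnegative, so $1/\delta_j$ is polynomially bounded on a half plane $\Re k\geq\sigma>0$.

We construct $E_j$ by induction, with $\mathbf E_1\wedge\dots\wedge\mathbf E_j=\Omega_j$. Start with $E_1=Y_1/\delta_1$. For $j\geq2$, let $Z$ be a left inverse of $(\mathbf E_1,\dots,\mathbf E_{j-1})$ over $\mathcal E$, and put
$$\phi=Z\mathbf Y_j,\qquad X=Y_j-\sum_{i<j}\phi_iE_i.$$
Then $Z\mathbf X=0$ and $\Omega_{j-1}\wedge\mathbf X=\delta_j\Omega_j$. Contracting the left side with the $j-1$ rows of $Z$ gives $\pm\mathbf X$. Therefore $\mathbf X/\delta_j\in\mathcal E^m$.

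For some even $N$ and some $a>0$ we have $|\phi_i/\delta_j|\leq C|k|^{N-2}e^{a\Re k}$ on $\Re k\geq\sigma$. By Laplace inversion,
$$\frac{\phi_i(k)}{\delta_j(k)}=k^N\int_{-\infty}^ae^{ks}\xi_i(s)\,ds\quad(\Re k>\sigma),\qquad|\xi_i(s)|\leq Ce^{-\sigma s}.$$
Put $q_i(k)=2k^N\int_0^a\cosh(ks)\xi_i(s)\,ds$. Then $q_i\in\mathcal E$, and $\phi_i/\delta_j-q_i$ is polynomially bounded on $\Re k\geq\sigma+1$. Define
$$E_j:=\frac X{\delta_j}+\sum_{i<j}q_iE_i=\frac{Y_j}{\delta_j}-\sum_{i<j}\Big(\frac{\phi_i}{\delta_j}-q_i\Big)E_i.$$
The first expression shows that $\mathbf E_j\in\mathcal E^m$ and that $\Omega_{j-1}\wedge\mathbf E_j=\Omega_j$. The second gives the bound $C|k|^Ce^{(L_j+\eta)\Re k}$ on $\Re k\geq\sigma+1$, because $L_i\leq L_j$. Hence $\mathbf E_j\in(\mathcal E_{L_j+\eta})^m$.

Finally, $p_r$ is a primitive generator of $\bigwedge^rV$ with opposite extreme exponents. So $p_r$, and with it $\Omega:=\Omega_r$, is independent of the choices up to a constant, which we absorb in $E_1$. By Lemma \ref{sum}, the extreme exponents of $p_r$ are $\pm\sum L_j$. Since $\mathbf E=\mathbf PD$, (\ref{decay}) gives $|\Omega|\leq C|k|^r|\det D|$ for $\Re k\geq1$. Thus the exponent $\sum L_j$ occurs in $\det D$, and by evenness so does its opposite.
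\end{proof}

We call a family satisfying (\ref{etabasis}) an \emph{$\eta$-basis}. Its matrix $\mathbf E$ has a left inverse $Z$ over $\mathcal E$. By (\ref{decay}), $E_j(\cdot,x)\in\mathcal E_{L_j+\eta}$ uniformly in $x\in G$. Cramer's rule gives, for large $\sigma$,
\begin{equation}\label{rows}
|(D(k)^{-1})_{ij}|\leq C|k|^Ce^{-(L_i-(r-1)\eta)\Re k},\qquad\Re k\geq\sigma.
\end{equation}
Solutions on $G$ extend uniquely to $G^h$. In the next lemma $\varphi_n,\omega_n,v_n$ refer to $G^h$, and Cauchy data are still taken at the vertices of $G$.

\begin{lemma}\label{silent}
Let $E$ be an $\eta$-basis of $G$ with $r\eta<L_1$. Let $h\geq0$ and $h'=\min\{h,\ell_0/4\}$. Put $\mu^j_n=(Z(i\omega_n)\boldsymbol\varphi_n)_j$. Then
\begin{equation}\label{expand}
\varphi_n=\sum_j\mu_n^jE_j(i\omega_n,\cdot),
\end{equation}
and $\mu^j$ is a nonzero $(L_j+h'-r\eta)$-silent sequence for $G^h$.
\end{lemma}
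\begin{proof}
The sequences $\mu^j$ have polynomial growth. Let $P^h$ be the operator (\ref{poisson}) of $G^h$. Then $P^h=EM$, where
$$M=Z\mathbf P^h=D^{-1}\,P^h|_\Gamma.$$
The residue of $P^h$ at $i\omega_n$ has $\varphi_n$ in its range. Taking residues in $P^h=EZ\mathbf P^h$ gives (\ref{expand}).

Let $M_j$ be the $j$-th row of $M$, and let $L=L_j+h'-r\eta$. By (\ref{decay}) and (\ref{rows}), $|M_j(k)|\leq C|k|^Ce^{-L\Re k}$ for $\Re k\geq\sigma$. Take $\psi\in C_c^\infty(-L,L)$ and put $\Psi(k)=\int\psi(s)\cosh(ks)\,ds$. By (\ref{poisson}) and Weyl's law, in each vertical strip $M_j$ is polynomially bounded on suitable horizontal segments of arbitrarily large height. As $\Psi$ decays rapidly there, the residue theorem gives
$$\sum_n\mu^j_n\,v_n^{T}\,\Psi(i\omega_n)=\frac1{\pi i}\int_{\Re k=\sigma}kM_j(k)\Psi(k)\,dk.$$
The right side tends to zero as $\sigma\to\infty$, so $\mu^j$ is $L$-silent.

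If $\mu^j=0$, then $M_j$ is entire. It has exponential type, being a quotient of such functions, and it decays exponentially in both real directions. Hence $M_j=0$, which is impossible because $P^h=EM$ has rank $r$.
\end{proof}

To let $\eta\to0$ we need an approximation result for changes of basis. Let $W_k=\operatorname{diag}(e^{L_j|\Re k|})$. For an even entire $r\times r$ matrix $U$ put
$$\|U\|_\varepsilon:=\sup_ke^{-\varepsilon|k|}\,\|W_kU(k)W_k^{-1}\|.$$
Then $\|UU'\|_{\varepsilon+\varepsilon'}\leq\|U\|_\varepsilon\|U'\|_{\varepsilon'}$. Let $\mathcal G$ be the group of even polynomial matrices $\Pi$ with $\det\Pi=1$ and with $\Pi_{ij}=0$ whenever $L_i>L_j$. If $E$ is an $\eta$-basis and $\Pi\in\mathcal G$, then $E\Pi$ is an $\eta$-basis.

\begin{lemma}\label{approx}
There is $c_0=c_0(r)$ such that, for all sufficiently small $\varepsilon>0$, every $U$ with $\det U=1$ and $\|U\|_\varepsilon<\infty$ is a limit of elements of $\mathcal G$ in the norm $\|\cdot\|_{c_0\varepsilon}$.
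\end{lemma}
\begin{proof}
Let $\varepsilon$ be smaller than every positive difference $L_i-L_j$. If $L_i>L_j$, then $U_{ij}$ has exponential type and decays exponentially in both real directions, so it vanishes. Thus $U$ is block triangular, with one diagonal block for each value of the indices. The determinant of each diagonal block is even, of exponential type and without zeros, so it is constant. Write $U=U_0U_1$, with $U_0$ block diagonal and $U_1$ block unipotent. Then $\|U_1\|_{r\varepsilon}<\infty$. It suffices to approximate each factor by polynomial matrices of the same shape and determinant.

An entry of $U_1$ above the diagonal blocks is bounded by $Ce^{a|\Re k|+r\varepsilon|k|}$, where $a=L_j-L_i>0$. By P\'olya's theorem it equals $\frac1{2\pi i}\oint e^{kz}\beta(z)\,dz$. Here the contour is at distance $(r+1)\varepsilon$ from $[-a,a]$, and $\beta$ is analytic on and outside it, including at infinity. By Runge's theorem, $\beta$ is a uniform limit on the contour of polynomials in $1/z$. These give polynomials in $k$, whose even parts approximate $U_1$ in $\|\cdot\|_{(r+1)\varepsilon}$.

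Now let $B$ be a diagonal block, viewed as a function of $\lambda=k^2$, and let $B_N$ be its Taylor polynomials. By Cauchy's estimates $\|B_N\|\leq Ce^{2\varepsilon|k|}$, uniformly in $N$. Also $\det B_N\to\det B\neq0$ locally uniformly. Let $\nu_N(t)$ count the zeros of $\det B_N$ in $|\lambda|\leq t$. By Jensen's formula there are $t_N\to\infty$ such that, for large $N$,
$$\nu_N(t)=0\quad(t<t_N),\qquad\nu_N(t)\leq4r\varepsilon\sqrt t\quad(t\geq t_N).$$
We remove these zeros by rank one factors, as in Potapov's products \cite{potapov}. If $\det B_N(\zeta)=0$ and $p$ is the orthogonal projection onto a line in $\ker B_N(\zeta)$, then $B_N(\lambda)(I-\lambda p/\zeta)^{-1}$ is again a polynomial. Repeating this step, we get $B_N=\Pi_NF_N$. Here $\Pi_N$ is a polynomial with $\det\Pi_N=\det B$, and $F_N$ is a product of factors $I-\lambda p/\zeta$, one for each zero. We have
$$\log\big(1+\|F_N(\lambda)-I\|\big)\leq\sum_\zeta\log\Big(1+\Big|\frac\lambda\zeta\Big|\Big)\leq4r\varepsilon\int_{t_N}^\infty\frac{|\lambda|\,dt}{\sqrt t\,(t+|\lambda|)}\leq4\pi r\varepsilon|k|.$$
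In particular $F_N\to I$ and $\Pi_N\to B$ locally uniformly.

In the quotient $\Pi_N=B_N\operatorname{adj}(F_N)/\det F_N$, the numerator and the denominator are bounded by $Ce^{c_1\varepsilon|k|}$, with $c_1=c_1(r)$ and $C$ independent of $N$. Moreover $\det F_N(0)=1$. By Jensen's formula, the mean of $\log^+\|\Pi_N\|$ on $|k|=R$ is at most $C+2c_1\varepsilon R$. Poisson's inequality with $R=2|k|$ gives $\|\Pi_N\|\leq Ce^{12c_1\varepsilon|k|}$, uniformly in $N$. Hence $e^{-13c_1\varepsilon|k|}(\Pi_N-B)\to0$ uniformly on $\mathbb C$.
\end{proof}

\section{Proofs of the results}\label{proofs}
\begin{proof}[Proof of Proposition \ref{generic}]
Parametrize the subspace by $\theta\in\mathbb R^d$ through an injective rational matrix. For almost every $\theta$, its coordinates form a basis of $\Lambda$. There are countably many vectors $p$ of coprime Laurent polynomials over $\mathbb Q$, and (\ref{dio}) is stable under $k\mapsto k/q$. So it suffices to fix such a $p$ and prove (\ref{dio}) for $p(k):=p(e^{k\theta_1},\dots,e^{k\theta_d})$ and almost every $\theta$. We use induction on $d$, the case $d=0$ being trivial.

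Write the variables as $(z',z_d)$ and put $\theta=(\theta',\theta_d)$. After multiplying by a power of $z_d$, we have $p=\sum_{l=0}^Nc_l(z')z_d^l$. The entries of all the $c_l$ together form a coprime vector $c$. By Gauss's lemma and B\'ezout's identity, there are Laurent polynomials $a_i$ and $\rho(z')\neq0$ with
\begin{equation}\label{bezout}
\rho=\sum a_ip_i.
\end{equation}
Fix $\theta'$ with rationally independent coordinates such that $c$ satisfies (\ref{dio}). Let $k_\nu$ be the nonzero zeros of $\rho(e^{k\theta'})$. They do not depend on $\theta_d$, they lie in a vertical strip, and $\sum|k_\nu|^{-2}<\infty$.

Let $\theta_d$ range over a bounded interval. Then $z_d=e^{k_\nu\theta_d}$ stays in a fixed annulus. Some entry of $p(e^{k_\nu\theta'},\cdot)$ is a polynomial of degree $\leq N$ with a coefficient of modulus $\geq C^{-1}|k_\nu|^{-C}$. If $z_d$ is at distance at least $\delta\in(0,1)$ from its roots, it follows that
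$$|p(k_\nu)|\geq C^{-1}|k_\nu|^{-C}\delta^N.$$
The other values of $\theta_d$ have measure $O(\delta)$, uniformly in $\nu$. Indeed, for them $k_\nu\theta_d$ lies in one of $O(|k_\nu|)$ discs of radius $O(\delta)$. In particular $p(k_\nu)\neq0$ for almost every $\theta_d$. Taking $\delta=|k_\nu|^{-2}$ for large $\nu$, the Borel--Cantelli lemma shows that, for almost every $\theta_d$, we have $|p(k_\nu)|\geq C^{-1}|k_\nu|^{-C}$ for all $\nu$.

The derivative of $p(k)$ is bounded on vertical strips. So this estimate persists, with other constants, on discs of radii $C^{-1}|k_\nu|^{-C}$ around the $k_\nu$. Near $k=0$, (\ref{dio}) holds because $p\not\equiv0$. Everywhere else it follows from (\ref{bezout}) and (\ref{zeros}). The set of $\theta$ satisfying (\ref{dio}) is Borel, so Fubini's theorem completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{basis}]
Let $E$ and $\widetilde E$ be two $\eta$-bases. Then $\widetilde E=EU$, where $U=Z\widetilde{\mathbf E}=D^{-1}\widetilde D$ has entries in $\mathcal E$ and determinant one. By (\ref{rows}) and by symmetry,
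$$\|U\|_{(r+1)\eta}<\infty,\qquad\|U^{-1}\|_{(r+1)\eta}<\infty.$$

Let $\eta_l=2^{-l}\eta_0$ with $\eta_0$ small, and put $\kappa_l=(c_0+1)(r+1)\eta_l$. We choose $\eta_l$-bases $E^{(l)}$ by induction. Given $E^{(l)}$, Lemma \ref{eta} provides an $\eta_{l+1}$-basis $E^{(l)}U$. By Lemma \ref{approx}, we can approximate $U^{-1}$ by some $\Pi\in\mathcal G$ so closely that $T_l:=U\Pi$ satisfies
$$\|T_l-I\|_{\kappa_l}\leq2^{-l}.$$
Then $E^{(l+1)}:=E^{(l)}T_l$ is an $\eta_{l+1}$-basis.

The product $R_l=T_lT_{l+1}\cdots$ converges locally uniformly and has determinant one. Since $\|W_kT_lW_k^{-1}\|\leq(1+2^{-l})e^{\kappa_l|k|}$, we have $\|R_l\|_{2\kappa_l}<\infty$. The family $E:=E^{(l)}R_l$ does not depend on $l$, and for every $l$
$$|E_j(k,x)|\leq C_l(1+|k|)^{C_l}e^{(L_j+\eta_l)|\Re k|+2\kappa_l|k|}.$$
This proves (\ref{upper}). The exterior product of the $\mathbf E_j$ is still $\Omega$, which has no zeros. Hence the $E_j$ are independent for every $k$, and $\det D$ is the function described in Lemma \ref{eta}. Cramer's rule now gives (\ref{lower}).

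We have $\mathbf P=\mathbf ED^{-1}$, and $\mathbf E$ has an entire left inverse. By (\ref{poisson}), $D^{-1}$ has poles only at the points $\pm i\omega_n$. They are simple, and the residue at $i\omega$ has rank $\#\{n:\omega_n=\omega\}$. By the local Smith form, this number is the order of the zero of $\det D$ at $i\omega$. Counting the zeros of $\det D$ gives
$$\#\{n:\omega_n<R\}=\frac R\pi\sum_jL_j+O(1).$$
The last assertion follows from Weyl's law for $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $u\in L^2(\mathbb R;\mathbb C^r)$ define
$$(\mathcal Lu)_j(z):=\frac1{2\pi}\int_{\mathbb R}\cosh(kz)\,\big(D(k)^{-1}\hat u(i\tau)\big)_j\,d\tau.$$
The matrix $D(k)$ is invertible when $\Re k^2\geq0$, because the $E_j$ are independent and $A$ is positive. By (\ref{lower}) and (\ref{cosh}), the integral converges locally uniformly on $Q_{L_j}$. So $\mathcal Lu\in\bigoplus\hol_e(Q_{L_j})$. Applying $\mathcal S$ under the integral sign and using (\ref{Phi}), we obtain
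\begin{equation}\label{factor}
\mathcal S\mathcal L=\Phi.
\end{equation}
By Lemma \ref{synthesis}, the range $\mathcal H$ of $\mathcal L$ contains $\bigoplus\hol_e(\overline{Q_{L_j}})$. This proves (\ref{sandwich}) and $\mathcal S\mathcal H=\mathcal R$.

Next we show that
\begin{equation}\label{kernels}
\Phi u=0\quad\Longrightarrow\quad\mathcal Lu=0.
\end{equation}
Write $u=u_++u_-$, with $u_\pm$ supported in $\pm t\geq0$. Then $\hat u_\pm$ belongs to the Hardy space $H^2$ of the half plane $\pm\Re\lambda>0$. The assumption says that $v_n\cdot\hat u_-(-\omega_n^2)=0$ for all $n$. Put $\lambda=k^2$. By (\ref{poisson}), $P\hat u_\pm=ED^{-1}\hat u_\pm$ is analytic in the corresponding half plane. Since the $E_j$ are independent at every point, so is $D^{-1}\hat u_\pm$. Fix $z\in Q_{L_j}$ and consider the analytic functions
$$F_\pm(\lambda)=\cosh(kz)\,\frac{(\operatorname{adj}(D)\,\hat u_\pm)_j}{\det D}.$$
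A nonzero entire function of $\lambda$ of order less than one is, in each half plane, a Blaschke product times an outer function. Hence $F_\pm$ belongs to the Smirnov class. Its boundary values are integrable, so it belongs to $H^1$, and its integral over the imaginary axis vanishes. This proves (\ref{kernels}).

So far we have only used (\ref{upper}), (\ref{lower}), and the fact that the $E_j$ are even, entire and independent for every $k$. Remove from $G$ a segment of length $h<\ell_0/4$ at each point of $\Gamma$, and put the controls on $\Gamma_h$. By (\ref{decay}) and (\ref{shift}), the $E_j$ have the same properties on the shorter network, with $L_j-h$ in place of $L_j$. Denote its operators by $\mathcal L'$ and $\Phi'$. Let $g\in\bigoplus\hol_e(Q_{L_j})$ satisfy $\mathcal Sg=0$. As $g_j\in\hol_e(\overline{Q_{L_j-h}})$, we have $g=\mathcal L'u$ for some $u$. Then $\Phi'u=0$ by (\ref{factor}), and $g=0$ by (\ref{kernels}). Thus $\mathcal S$ is injective.

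Give $\mathcal H$ the norm $\inf\{\|u\|:\mathcal Lu=g\}$. By (\ref{factor}) and injectivity, $\mathcal S:\mathcal H\to\mathcal R$ is an isometry. Finally, $(\mathcal Lu)_i(z)$ is the inner product in $L^2(d\tau/2\pi;\mathbb C^r)$ of $\hat u$ with
$$\mathbf h_{i,z}=\overline{\cosh(kz)}\,(D^*)^{-1}\mathbf e_i,$$
where $\mathbf e_i$ is the $i$-th unit vector. As in \cite{lopez}, Theorems 2.36 and 2.37 of \cite{saitoh} show that $\mathcal H$ is a RKHS with kernel $\langle\mathbf h_{j,\zeta},\mathbf h_{i,z}\rangle=\mathcal K_{ij}(z,\zeta)$.
\end{proof}

\begin{remark}\label{unique}\rm
Let $\mathcal H'$ be a RKHS satisfying (\ref{sandwich}) with half-diagonals $L_1'\leq\dots\leq L_r'$. Suppose that $\mathcal T:\mathcal H'\to\mathcal H$ is a bounded bijection, and that $\mathcal T$ and $\mathcal T^{-1}$ commute with $d^2/dz^2$ on entire functions. Then $L_j'=L_j$ for all $j$.

Indeed, $\mathcal T(\mathbf e_j\cosh kz)=\sum_iU_{ij}(k)\mathbf e_i\cosh kz$, where $U$ is entire and invertible. The inclusions (\ref{sandwich}) are continuous by the closed graph theorem, so
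$$|U_{ij}(k)|\leq C_\varepsilon e^{(L_j'-L_i+\varepsilon)\max\{|\Re k|,|\Im k|\}}.$$
By Liouville's theorem, $U_{ij}=0$ when $L_j'<L_i$. As $U$ is invertible, $L_j'\geq L_j$ for all $j$. The opposite inequalities follow by symmetry.
\end{remark}

\begin{proof}[Proof of Theorem \ref{waves}]
Let $f=\Phi u$ and let $\mu$ be $L$-silent. The coefficients of the state at time $t\in\mathbb R$ satisfy $w_n'=-\omega_n^2w_n+v_n\cdot u$. The series $\Theta(s,t)=\sum w_n(t)\mu_n\cos\omega_ns$ is continuous in $t$ with values in distributions, and
$$\partial_t\Theta-\partial_{ss}\Theta=u(t)\cdot\sum_n\mu_nv_n\cos\omega_ns.$$
Hence $\Theta$ is a smooth solution of the heat equation for $|s|<L$. The second inclusion in (\ref{rod}) holds for arbitrary initial data \cite{martin}. Applying it on slightly shorter rods, we see that $f_\mu=\Theta(\cdot,0)$ extends analytically to $Q_L$. Thus $\mathcal R\subset\mathcal W(G)$.

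Now let the lengths be Diophantine and let $f\in\mathcal W(G^h)$. With the notation of Lemma \ref{silent}, take an $\eta$-basis of $G$ with $(r+1)\eta<h'$, and put $g_j=f_{\mu^j}$. By that lemma, near $[-L_j-\eta,L_j+\eta]$ the distribution $g_j$ coincides with a function in $\hol_e(\overline{Q_{L_j+\eta}})$. By the Paley--Wiener--Schwartz theorem, the functionals $E_j(\cdot,x)[\,\cdot\,]$, $x\in G$, form a bounded set of distributions supported in this interval.

Let $\psi$ be an even mollifier and $\Psi(k)=\int\psi(s)\cosh(ks)\,ds$. From (\ref{expand}) we obtain
$$\sum_n\Psi(i\omega_n)f_n\varphi_n(x)=\sum_jE_j(\cdot,x)[g_j*\psi],\qquad x\in G.$$
Let $\psi$ tend to the Dirac mass. The series on the left tends to $f$ in $H^{-1}(G^h)$. The right side tends to $\sum_jE_j(\cdot,x)[g_j]$ uniformly on $G$. By Lemma \ref{synthesis}, $f|_G\in\mathcal R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{series}]
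We use Lemma \ref{silent} with $h=0$. Let $a>L_r$ and $f_n=O(e^{-a\omega_n})$, and take a small $\eta<a-L_r$. The functions $g_j=f_{\mu^j}$ are analytic in the strip $|\Im z|<a$, which contains $\overline{Q_{L_j+\eta}}$. By (\ref{expand}), $f(x)=\sum_jE_j(\cdot,x)[g_j]$. So $f\in\mathcal R$ by Lemma \ref{synthesis}.

Next, suppose that $a>0$ is such that all series with $f_n=O(e^{-a\omega_n})$ are reachable. We claim that every $L$-silent sequence $\mu$ with $L>a$ vanishes. Take $a<b<L$ and $f_n=e^{-b\omega_n}\overline{\mu_n}$. By Theorem \ref{waves}, the function
$$f_\mu(iy)=\sum_ne^{-b\omega_n}|\mu_n|^2\cosh\omega_ny$$
continues analytically along $0<y<L$. By Landau's theorem on Dirichlet series with nonnegative coefficients, the series converges for these $y$. Thus $\mu_n$ decays exponentially in $\omega_n$. Then $\sum\mu_nv_n\cos\omega_ns$ is real analytic, so it vanishes on $\mathbb R$. As the $v_n$ of each eigenvalue are independent, $\mu=0$.

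By the first part and the claim, there is no nonzero $L$-silent sequence with $L>L_r$. On the other hand, $\mu^r$ is a nonzero $(L_r-r\eta)$-silent sequence, and $\eta$ is arbitrarily small. This identifies the supremum. By the claim, it also excludes every $a<L_r$.
\end{proof}

\section*{Conclusion}
For almost all lengths, the domain of analyticity attached to a network with $r$ controls is a disjoint union of $r$ squares, with half-diagonals given by (\ref{indices}). Two questions are not settled here.

First, the kernel of $\mathcal H$ involves a matrix obtained as a limit, and we have not identified $\mathcal H$ with a classical space, as \cite{HO} does for the rod. Can its norm be described by area integrals with a matrix weight?

Second, Lemma \ref{sum} holds for all lengths, and the Diophantine condition enters only through (\ref{corona}). Corollary \ref{series} fails for some lengths, but we do not know whether Theorem \ref{main} does.

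\end{document}
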